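# Two-Point versus Three-Point Gradient-Free Optimization for Non-Smooth Saddle Point Problems on High-Dimensional ℓ₁ Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic convex-concave problems on subsets of $\ell_1$ balls in $\mathbb R^d$. The losses are Euclidean-Lipschitz on the whole space, with a square-integrable Lipschitz constant. Dvinskikh, Tominin, Tominin and Gasnikov solve such problems to accuracy $\epsilon$ with $O(\epsilon^{-2}\ln^2 d)$ two-point oracle calls. We determine how far this can be improved for large $d$. For $d^{-1/\ln\ln d}\le\epsilon\le 1/20$, the minimax number of two-point calls is $\Theta(\epsilon^{-2}\ln d/\ln\ln d)$. The upper bound allows adversarial noise that is $c\epsilon$-Lipschitz or bounded by $\epsilon^2d^{-1/2-o(1)}$. If every sample is convex-concave and the noise is polynomially small, a third point per call lowers the complexity to $\Theta(\epsilon^{-2}\ln\ln d)$ for $1/\ln d\le\epsilon\le1/20$, and no fixed number of points gives a better order. The two-point lower bound holds on the same class, so the two oracles differ exponentially in their dependence on $d$. The two-point result extends to $\ell_p$ balls with $1<p<2$.

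## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\qquad f(x,y)=\mathbb E_\xi f(x,y,\xi),\tag{1}$$
where $f$ is convex-concave and possibly non-smooth. One oracle call evaluates a fresh sample $f(\cdot,\xi)$, corrupted by adversarial noise, at $m$ points.

Dvinskikh et al. [1] analyse a zeroth-order mirror descent for (1) with $m=2$. In the Euclidean setup it needs $O(d/\epsilon^2)$ calls, which is optimal. In the $\ell_1$ setup, which covers games on simplices, their Example 3 gives $O(\epsilon^{-2}\ln^2d)$ calls. Here the logarithm is the whole dependence on the dimension. A first-order method needs only $O(\epsilon^{-2})$ calls, so this factor is the whole price of having no gradients. We find that price in high dimension, and it depends sharply on whether $m=2$ or $m=3$.

The reason is as follows. Suppose one coordinate $j$ dominates the sample gradient $G$, and we try to find $j$ by moving in a direction $a$. Two values reveal roughly $a_jG_j$. Since $G_j$ is random, only the order of magnitude of $a_j$ can be read, and a call carries $O(\ln\ln d)$ nats. Three values reveal $a_jG_j$ and $a'_jG_j$ for the same sample, and $G_j$ cancels in the ratio.

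**Related Work.** For convex minimization, the bound $O(\epsilon^{-2}\ln^2d)$ is due to Shamir [2]. Akhavan et al. [3] removed one logarithm on the simplex by randomizing over the $\ell_1$ sphere. Their $O(\epsilon^{-2}\ln d)$ is the best earlier bound we know. It follows from a bound on online regret, about which we make no claim. Duchi et al. [4] proved two-point lower bounds. In their Euclidean rates, passing from two points to three changes only a constant. Dorn et al. [5] recently matched the rate $d^{2-2/p}/\epsilon^2$ on $\ell_p$ balls up to logarithms, for exact values of a deterministic objective and $d^{-1/p}\le\epsilon\lesssim d^{1/2-1/p}$. That leaves the logarithmic factor open, and we work in higher dimensions. For the largest admissible noise on Euclidean balls, see [6, 7].

Several of our tools come from sparse recovery and information theory. Hashing and sign sketches are from [8]. Locating a coordinate by iterated ratios is the method of Indyk, Price and Woodruff [9]. Qiu and Tong [10] used it for deterministic smooth objectives with approximately sparse gradients. We assume neither smoothness nor sparsity. Our $m$-point lower bound adapts the information recursion of Price and Woodruff [11]. Our two-point lower bound uses the doubly logarithmic capacity of fading channels, bounded by duality as in Lapidoth and Moser [12].

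**Table 1.** Oracle calls in the $\ell_1$ setup, up to constants.

| Paper | Points | Problem | Bound | Calls |
|---|---|---|---|---|
| Shamir [2] | 2 | convex | upper | $\epsilon^{-2}\ln^2d$ |
| Dvinskikh et al. [1] | 2 | saddle point | upper | $\epsilon^{-2}\ln^2d$ |
| Akhavan et al. [3] | 2 | convex | upper | $\epsilon^{-2}\ln d$ |
| Theorem 1, Case A | 2 | saddle point | upper | $\epsilon^{-2}\big(\frac{\ln d}{\ln\ln d}+\ln\frac1\epsilon\big)$ |
| Theorem 2 ($d\ge16/\epsilon^2$) | 2 | convex | lower | $\epsilon^{-2}\frac{\ln(d\epsilon^2)}{\ln\ln d}$ |
| Theorem 1, Case B | 3 | convex-concave samples | upper | $\epsilon^{-2}\big(\ln\ln d+\ln\frac1\epsilon\big)$ |
| Theorem 3 (large $d$) | $m$ | linear | lower | $\epsilon^{-2}\frac{\ln\ln d}{\ln m}$ |

**Contribution.**

- We prove a two-point lower bound that holds without noise, for convex 1-Lipschitz samples and arbitrary adaptive queries.
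- We give a method that attains this bound for the full duality gap when $d$ is large and $\epsilon\ge d^{-1/\ln\ln d}$. It is a mirror descent that uses only the gradient coordinates found by a screening procedure.
- For convex-concave samples, polynomially small noise and $\epsilon\ge1/\ln d$, we prove matching bounds for every fixed $m\ge3$.

**Paper Organization.** Section 2 presents the method. Sections 3 and 4 prove the lower bounds. The appendices prove the two auxiliary lemmas.

## 2 Zeroth-order algorithm with screening

### 2.1 Notation and assumptions

Let $B_p$ be the unit $\ell_p$ ball. The sets $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Y\subset\mathbb R^{d_y}$ are convex and compact, and each lies in $B_1$ unless stated otherwise. Put $\mathcal Z=\mathcal X\times\mathcal Y$, $d=d_x+d_y\ge16$ and $J(x,y)=(x,-y)$. The case $d_y=0$ is convex minimization. Accuracy is measured by
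$$\epsilon_{\rm sad}(\hat x,\hat y)=\max_{y\in\mathcal Y}f(\hat x,y)-\min_{x\in\mathcal X}f(x,\hat y).$$
The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ depend only on $p$. We write $\|\cdot\|_{L^2}$ for the root mean square of a random variable.

In an *$m$-point call*, the method chooses $m$ points of $\mathbb R^d$. The oracle draws a fresh $\xi$ and returns $\varphi(z,\xi)=f(z,\xi)+\delta(z)$ at each of them. Methods are randomized and adaptive, and have a fixed budget of calls.

**Assumption 1 (Objective).** Each $f(\cdot,\xi)$ is $M(\xi)$-Lipschitz on $\mathbb R^d$ in the $\ell_2$ norm, with $\mathbb EM(\xi)^2\le1$. The mean $f$ is finite and convex-concave on $\mathbb R^d$.

**Assumption 2 (Bounded noise).** $|\delta|\le\Delta$ on $\mathbb R^d$.

**Assumption 3 (Lipschitz noise).** $\delta$ is $M_\delta$-Lipschitz on $\mathbb R^d$ in the $\ell_2$ norm.

**Assumption 4 (Convex-concave samples).** Each $f(\cdot,\xi)$ is convex-concave on $\mathbb R^d$.

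Assumptions 1–3 are those of [1], normalized and imposed on all of $\mathbb R^d$ because our perturbations are Gaussian. We treat two cases, both under Assumption 1.

- **Case A (two points).** Either Assumption 2 holds with $\Delta\le c\,\epsilon^{5/2}d^{-1/2}e^{-C\sqrt{\ln d}}$, or Assumption 3 holds with $M_\delta\le c\epsilon$. Put $\Lambda=\ln d/\ln\ln d+\ln(1/\epsilon)$.
- **Case B (three points).** Assumption 4 holds, and Assumption 2 holds with $\Delta\le(\epsilon/d)^C$. Put $\Lambda=\ln\ln d+\ln(1/\epsilon)$.

It suffices to obtain accuracy $C\epsilon$ for all $\epsilon$ below an absolute constant. We assume that $\epsilon$ is this small in the construction and its analysis.

### 2.2 Randomized smoothing and gradient approximation

Under Assumption 2 put $\psi=f$. Under Assumption 3 put $\psi=\varphi$ and $\Delta=0$. In both cases $|\varphi-\psi|\le\Delta$. After halving $f$ and $\delta$, we may assume that the Lipschitz constant of $\psi(\cdot,\xi)$ has second moment at most 1. Set
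$$\tau=\epsilon/\sqrt d,\qquad \alpha=10^{-4}\sqrt\epsilon .$$
In both cases we may assume $\Delta\le10^{-7}\epsilon\alpha\tau$. For $u\sim\mathcal N(0,I_d)$ define
$$f^\tau(z)=\mathbb Ef(z+\tau u),\qquad g(z)=\mathbb E\nabla\psi(z+\tau u,\xi).$$
Then $f^\tau$ is convex-concave, and
$$|f^\tau-f|\le\epsilon,\qquad\|g\|_2\le1,\qquad\|g-\nabla f^\tau\|_2\le\epsilon.\tag{2}$$

Fix a finite list of points $(z^t)_{t\in I}$ and let $t$ be uniform on $I$. Put
$$G=\nabla\psi(z^t+\tau u,\xi),\qquad \bar g=\mathbb EG=\frac1{|I|}\sum_{t\in I}g(z^t),\qquad v_i=\mathbb EG_i^2 .$$
Thus $\bar g_i^2\le v_i$ and $\sum_iv_i\le1$.

A *probe* with weights $a\in[-\alpha,\alpha]^d$ and direction $w\in\mathbb R^d$ draws fresh $t$ and $u$, makes one two-point call, and returns
$$P=\frac{\varphi(z^t+\tau U^+,\xi)-\varphi(z^t+\tau U^-,\xi)}{2\tau},\qquad U_i^\pm=\sqrt{1-a_i^2}\,u_i\pm a_iw_i .$$
Let $P^0$ be the same expression with $\psi$ in place of $\varphi$, so that $|P-P^0|\le\Delta/\tau$. For Gaussian $w$, the laws of $U^+$ and $U^-$ do not depend on $a$. All weights therefore measure the same smoothed gradient.

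**Lemma 1.** *Let $w\sim\mathcal N(0,I_d)$. Then $\mathbb E(P^0)^2\le\sum_ia_i^2v_i$, and*
$$\mathbb E[P^0\mid w]=\sum_ia_i\bar g_iw_i+r_a(w),\qquad\mathbb E\,r_a(w)^2\le\alpha^4\sum_ia_i^2v_i .$$

### 2.3 Screening of coordinates

The next lemma finds the large coordinates of an averaged gradient. It is the only source of dependence on $d$ in the number of calls.

**Lemma 2.** *In Case A or B, for every list $(z^t)_{t\in I}$ and every $\eta\in[\epsilon,1]$, a procedure $\mathrm{Screen}(I,\eta)$ makes at most $C\Lambda/\eta^2$ calls and returns at most $C/\eta^2$ coordinates. With probability at least $1-\epsilon^5$, these include every $i$ with $|\bar g_i|\ge\eta$.*

### 2.4 Algorithm and its convergence rate

Let $q=6\ln(1/\epsilon)$ and $1/s+1/q=1$. The prox-function $\omega(z)=\frac{q-1}2\|z\|_s^2$ is 1-strongly convex in the $\ell_s$ norm and at most $2q$ on $\mathcal Z$. Let $T$ be the power of two in $[q/\epsilon^2,2q/\epsilon^2)$. For $\ell=1,2,4,\dots,T$ put $\eta_\ell=\epsilon(T/\ell)^{3/4}$.

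> **Algorithm 1 (Screened zeroth-order mirror descent).** Start with $z^1=\arg\min_{\mathcal Z}\omega$ and $A=\emptyset$. For $t=1,\dots,T$:
>
> 1. Add to $A$ every $i$ with $|z_i^t|>\epsilon^2$.
> 2. For each power of two $\ell$ that divides $t$ and has $\eta_\ell\le1$, add to $A$ the output of $\mathrm{Screen}(\{t-\ell+1,\dots,t\},\eta_\ell)$. Call the resulting set $A_t$.
> 3. Draw $w\sim\mathcal N(0,I_d)$ and make one probe $P$ with $I=\{t\}$ and all $a_i=\alpha$. Put $\hat g_i^t=\sqrt{\pi/2}\,\alpha^{-1}P\operatorname{sign}(w_i)$ for $i\in A_t$, and $\hat g_i^t=0$ otherwise.
> 4. Put $z^{t+1}=\arg\min_{z\in\mathcal Z}\{\omega(z)-\langle\nabla\omega(z^t)-\epsilon J\hat g^t,z\rangle\}$.
>
> Return $\hat z=T^{-1}\sum_tz^t$.

The use of signs in line 3 follows [3].

**Theorem 1.** *Let $0<\epsilon\le1/2$ and let Assumption 1 hold. Algorithm 1, run with accuracy parameter $c\epsilon$, achieves $\mathbb E\,\epsilon_{\rm sad}(\hat z)\le\epsilon$ with at most*
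$$C\epsilon^{-2}\Big(\frac{\ln d}{\ln\ln d}+\ln\frac1\epsilon\Big)\ \text{ two-point calls in Case A},$$
$$C\epsilon^{-2}\Big(\ln\ln d+\ln\frac1\epsilon\Big)\ \text{ three-point calls in Case B}.$$

**Example 1 (Deterministic objective).** Without $\xi$, a three-point call is just three evaluations. So, at the noise level of Case B, $O(\epsilon^{-2}(\ln\ln d+\ln\frac1\epsilon))$ function values suffice for every 1-Lipschitz convex-concave function.

*Proof of Theorem 1.* **Step 1 (Cost).** There are $T/\ell$ intervals of length $\ell$. By Lemma 2, the number of calls is at most
$$T+\sum_\ell\frac T\ell\cdot\frac{C\Lambda}{\eta_\ell^2}=T+\frac{C\Lambda}{\epsilon^2}\sum_\ell\Big(\frac\ell T\Big)^{1/2}\le\frac{C'\Lambda}{\epsilon^2}.$$
There are at most $2T\le\epsilon^{-3}$ screenings, so all succeed with probability at least $1-\epsilon^2$. Line 1 adds at most $2/\epsilon^2$ coordinates per iteration. Hence $|A_T|\le CT/\epsilon^2\le\epsilon^{-6}$, and $|A_t|^{1/q}\le e$.

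**Step 2 (Coordinates in $A_t$).** Let $\mathbb E_t$ condition on everything before line 3 of iteration $t$. By Lemma 1, for $i\in A_t$,
$$|\mathbb E_t\hat g_i^t-g_i(z^t)|\le\sqrt{\pi/2}\,\big(\alpha^2+\Delta/(\alpha\tau)\big)\le\epsilon .\tag{3}$$
Also $\mathbb E_t\|\hat g^t\|_q^2\le e^2\,\mathbb E_t\|\hat g^t\|_\infty^2\le C$. The standard mirror descent inequality [13] gives
$$\mathbb E\max_{z\in\mathcal Z}\sum_t\langle J\hat g^t,z^t-z\rangle\le\frac{2q}\epsilon+\frac\epsilon2\sum_t\mathbb E\|\hat g^t\|_q^2\le C\epsilon T.\tag{4}$$

Put $\zeta^t=\mathbb E_t\hat g^t-\hat g^t$. The sum $\sum_t\langle J\zeta^t,z^t\rangle$ has mean zero. The 2-smoothness of $\ell_q$ [14] gives
$$\mathbb E\Big\|\sum_t\zeta^t\Big\|_q^2\le(q-1)\sum_t\mathbb E\|\zeta^t\|_q^2\le CqT\le C\epsilon^2T^2 .$$
Since $\|z\|_s\le2$ on $\mathcal Z$, the final bound in (4) also holds with $\zeta^t$ in place of $\hat g^t$. Combining this with (3) and $\|z^t-z\|_1\le4$ yields
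$$\mathbb E\max_{z\in\mathcal Z}\sum_t\langle Jg(z^t)\mathbf 1_{A_t},z^t-z\rangle\le C\epsilon T.\tag{5}$$

**Step 3 (The other coordinates).** Let $h^t=g(z^t)\mathbf 1_{A_t^c}$. By line 1, $\|z^t\mathbf 1_{A_t^c}\|_2^2\le\epsilon^2\|z^t\|_1\le2\epsilon^2$. Hence $|\langle Jh^t,z^t\rangle|\le2\epsilon$.

Fix a coordinate $i$. The times with $i\notin A_t$ form an initial segment $\{1,\dots,t_i\}$. The binary expansion of $t_i$ splits this segment into dyadic intervals of distinct lengths. Each such interval $I$, of length $\ell$, either has $\eta_\ell>1$ or was screened by time $t_i$ without returning $i$. If all screenings succeed, then $|\sum_{t\in I}g_i(z^t)|\le\ell\eta_\ell$ in both cases. Therefore
$$\Big\|\sum_th^t\Big\|_\infty\le\epsilon T\sum_\ell(\ell/T)^{1/4}\le7\epsilon T .$$
If a screening fails, this norm is at most $T$. It follows that
$$\mathbb E\max_{z\in\mathcal Z}\sum_t\langle Jh^t,z^t-z\rangle\le C\epsilon T.\tag{6}$$

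**Step 4 (Duality gap).** Since $f^\tau$ is convex-concave,
$$f^\tau(\hat x,y)-f^\tau(x,\hat y)\le T^{-1}\sum_t\langle J\nabla f^\tau(z^t),z^t-z\rangle .$$
Maximize over $z=(x,y)$ and apply (2), (5) and (6). This gives $\mathbb E\,\epsilon_{\rm sad}(\hat z)\le C\epsilon$. ∎

For $1<p<2$, the bound in [1] is of order $d^{2-2/p}/\epsilon^2$. In high dimension the power of $d$ can be removed. For $1\le p<2$ write
$$\kappa=\epsilon^{-2p/(2-p)} .$$

**Corollary 1.** *Let $1<p<2$, $\epsilon\le1/2$, and $\mathcal X,\mathcal Y\subset B_p$. Let Assumptions 1 and 3 hold with $M_\delta\le c_p\kappa^{-1/2}$. Then $C_p\kappa(\ln d/\ln\ln d+\ln\kappa)$ two-point calls give an expected gap of at most $\epsilon$.*

*Proof.* Let $k=\lceil\kappa\rceil$ and $r=k^{1-1/p}$. Keeping the $k$ largest entries of a point of $B_p$ moves it by at most $k^{1/2-1/p}\le\epsilon$ in $\ell_2$ and puts it in $rB_1$. So $\mathcal X'=(\mathcal X+\epsilon B_2)\cap rB_1$ is within Hausdorff distance $\epsilon$ of $\mathcal X$. Define $\mathcal Y'$ in the same way.

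Apply Theorem 1 to $f(rz,\xi)/r$ on $(\mathcal X'\times\mathcal Y')/r$ with accuracy $k^{-1/2}/2$. In the original scale, the expected gap on $\mathcal X'\times\mathcal Y'$ is at most $rk^{-1/2}\le\epsilon$. Projecting the output onto $\mathcal Z$ gives an expected gap of at most $5\epsilon$. Replace $\epsilon$ by $\epsilon/5$. ∎

## 3 Lower bound for two points

**Theorem 2.** *Let $1\le p<2$, $\epsilon\le1/20$ and $d\ge16\kappa$. Let $\mathcal X=B_p$, or let $p=1$ and $\mathcal X$ be the simplex. Let $\delta=0$. Suppose a two-point method finds an $\epsilon$-minimizer on $\mathcal X$ with probability at least $2/3$ whenever every $f(\cdot,\xi)$ is convex and 1-Lipschitz on $\mathbb R^d$. Then its budget satisfies*
$$N\ge c_p\,\kappa\,\frac{\ln(d/\kappa)}{\ln\ln d}.$$

*Proof.* **Step 1 (Instances).** Let $k=\lfloor(3/(40\epsilon))^{2p/(2-p)}\rfloor$ and $n=\lfloor d/k\rfloor$. Then
$$c_p\kappa\le k\le\kappa,\qquad n\ge16,\qquad\epsilon\le\tfrac3{40}k^{1/2-1/p}.$$
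Take $k$ disjoint blocks of $n$ coordinates. A uniformly random pattern $\nu$ selects one coordinate in each block. Let $x^\nu\in\mathcal X$ equal $k^{-1/p}$ on the selected coordinates and zero elsewhere. Put
$$h_\nu(x)=\max\{\|x-x^\nu\|_2,\ 2\|x\|_2-2\}.$$
This function is convex and 2-Lipschitz. It equals $\|x-x^\nu\|_2$ on $\mathcal X$, and it does not depend on $\nu$ where $\|x\|_2\ge3$.

Let $\xi=(\lambda,W,\Gamma)$ have independent components: $\lambda$ uniform on $[1,2]$, $W$ uniform on the unit sphere, and $\Gamma\sim\mathcal N(0,121)$. Define
$$f(x,\xi)=\tfrac15\big(\lambda h_\nu(x)+\langle W,x\rangle+\Gamma\big).$$
Every sample is convex and 1-Lipschitz, and the mean is $\frac3{10}h_\nu$.

**Step 2 (Information needed).** If one point is an $\epsilon$-minimizer for both $\nu$ and $\nu'$, then $\|x^\nu-x^{\nu'}\|_2\le\frac12k^{1/2-1/p}$. The two patterns then differ in at most $k/8$ blocks. So an output is correct for at most $2^kn^{k/8}\le n^{3k/8}$ of the $n^k$ patterns. Fano's inequality for lists [15] gives
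$$I(\nu;\text{transcript})\ge\tfrac23\cdot\tfrac58\,k\ln n-\ln2\ge\tfrac16k\ln n.\tag{7}$$
The transcript includes the random seed of the method.

**Step 3 (Information in one call).** Condition on the past, and let the queries satisfy $\|x\|_2\le\|x'\|_2$. If $\|x\|_2\ge3$, the answers are independent of $\nu$. Otherwise they are equivalent to
$$V=5f(x,\xi),\qquad D=\frac{5\,(f(x',\xi)-f(x,\xi))}{\|x'-x\|_2},$$
where the uninformative $D$ is omitted if $x=x'$. Since $D$ is a function of $(\nu,\lambda,W)$,
$$I(\nu;D,V)\le I(\nu;D)+I(\nu,\lambda,W;V).$$
The variable $V$ is $\Gamma$ plus an independent term of size at most 11. The capacity of the Gaussian channel bounds the last summand by $\frac12\ln2$.

Next, $D=\lambda\mu_\nu+\langle W,e\rangle$, where $e$ is a fixed unit vector and $|\mu_\nu|\le2$. The variable $\langle W,e\rangle$ has density at most $\sqrt d$ and mean absolute value at most $d^{-1/2}$. So, given $\nu$, the variable $D\in[-5,5]$ has density at most $\min\{1/|\mu_\nu|,\sqrt d\}$, and $\mathbb E[|D|\mid\nu]\le\frac32|\mu_\nu|+d^{-1/2}$.

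Let $Q$ have density proportional to $(|y|+d^{-1/2})^{-1}$ on $[-5,5]$. Its normalizing constant is $Z=2\ln(1+5\sqrt d)$. By Jensen's inequality,
$$\mathrm{KL}(\mathrm{Law}(D\mid\nu)\,\|\,Q)\le\ln\Big[Z\min\{1/|\mu_\nu|,\sqrt d\}\big(\tfrac32|\mu_\nu|+2d^{-1/2}\big)\Big]\le\ln(3.5Z).$$
The information $I(\nu;D)$ is at most the average of these divergences. Thus one call reveals at most $\ln(3.5Z)+\frac12\ln2\le C\ln\ln d$ nats. The chain rule and (7) give $N\ge ck\ln n/\ln\ln d$, which proves the theorem. ∎

## 4 Lower bound for several points

**Theorem 3.** *Let $m\ge2$, $\epsilon\le1/8$ and $\ln d\ge39$. Let $\mathcal X$ be $B_1$ or the simplex, and let $\delta=0$. Suppose an $m$-point method finds an $\epsilon$-minimizer with probability at least $2/3$ for all linear samples satisfying Assumption 1. Then*
$$N\ge\frac{\ln\ln d}{384\,\epsilon^2\ln(m/2+2)}.$$

*Proof.* We may assume $m\le d$, since $d$ points determine a linear sample. Let $j$ be a uniformly random coordinate. With independent $\chi\sim\mathrm{Bernoulli}(64\epsilon^2)$ and $W\sim\mathcal N(0,I_d)$, put
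$$f(x,\xi)=\frac\chi{16\epsilon}\Big(-x_j+\frac{\langle W,x\rangle}{\sqrt d}\Big).$$
Then $\mathbb EM(\xi)^2=1/2$ and $f(x)=-4\epsilon x_j$. An $\epsilon$-minimizer has $x_j\ge3/4$, so it identifies $j$.

Condition on the whole sequence of variables $\chi$. Only calls with $\chi=1$ are informative. Let $I_n$ be the mutual information between $j$ and the transcript after $n$ such calls.

**Step 1 (Growth of information).** Given the past, let $\Pi$ project onto an $m$-dimensional subspace containing the next queries. The answers are a function of $\Pi(\sqrt d\,e_j-W)$. This is a Gaussian vector in $\mathbb R^m$ with identity covariance, whose mean has squared norm $r_j=d\|\Pi e_j\|_2^2$. Note that $d^{-1}\sum_jr_j=m$.

Let $Q=\sum_{l\ge1}2^{-l}\mathcal N(0,2^lI_m)$, and choose $l\ge1$ with $1+r_j/m\le2^l\le2(1+r_j/m)$. The divergence of the observed Gaussian from $Q$ is at most
$$\ln2^l+\frac m2\ln2^l+\frac{m+r_j}{2^{l+1}}-\frac m2\le\Big(\frac m2+1\Big)\ln\big(2(1+r_j/m)\big).$$
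If $\varrho$ is the current posterior of $j$, the Donsker–Varadhan inequality gives
$$\mathbb E_\varrho\ln(1+r_j/m)\le\mathrm{KL}(\varrho\,\|\,\text{uniform})+\ln2 .$$
Averaging over the past yields $I_{n+1}-I_n\le(m/2+1)(I_n+2\ln2)$. Hence $I_n\le2\ln2\cdot(m/2+2)^n$.

**Step 2 (Counting calls).** Let $n_0\ge1$ be the least integer with $(m/2+2)^{n_0}\ge\sqrt{\ln d}$. With fewer than $n_0$ informative calls, Fano's inequality bounds the success probability by $3\ln2/\sqrt{\ln d}\le1/3$. So there must be at least $n_0$ informative calls with probability at least $1/3$. Their expected number is $64\epsilon^2N$, so $64\epsilon^2N\ge n_0/3$. ∎

We can now state the minimax rates. Let $N_m^{(p)}$ be the least budget of $m$-point calls that gives $\epsilon_{\rm sad}\le\epsilon$ with probability $2/3$. The worst case is over $\mathcal X,\mathcal Y\subset B_p$ and all problems satisfying Assumptions 1 and 4 with $\delta=0$.

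**Corollary 2.** *Fix $p\in[1,2)$ and $m\ge3$. For all sufficiently large $d$,*
$$N_2^{(p)}=\Theta\Big(\epsilon^{-2p/(2-p)}\frac{\ln d}{\ln\ln d}\Big)\qquad\text{if } d^{-1/\ln\ln d}\le\epsilon\le\tfrac1{20},$$
$$N_m^{(1)}=\Theta\big(\epsilon^{-2}\ln\ln d\big)\qquad\text{if } \tfrac1{\ln d}\le\epsilon\le\tfrac1{20}.$$
*The constants depend only on $p$ and $m$, respectively. The first formula also holds without Assumption 4.*

*Proof.* For the upper bounds, use Theorem 1 or Corollary 1 with accuracy $\epsilon/3$, and apply Markov's inequality. For the lower bounds, use Theorems 2 and 3. In the first range $\ln\kappa=O(\ln d/\ln\ln d)$, so $\ln(d/\kappa)\ge\frac12\ln d$ for large $d$. ∎

## Conclusion

In high dimension, the factor $\ln^2d$ in the $\ell_1$ bound of [1] can be lowered to $\ln d/\ln\ln d$ with the same oracle, and no further. For convex-concave samples and polynomially small noise, a third point lowers it to $\ln\ln d$. These results concern oracle calls, and our constants are far too large for practical use.

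Three questions remain open.

- The two-point bounds differ by a factor of order $\ln\ln d$ when $d=\epsilon^{-a}$ for a fixed $a>2$.
- Case A covers the Lipschitz noise level of [1]. Its bounded noise level is smaller than $\epsilon^2/\sqrt d$ by a factor $\sqrt\epsilon\,e^{-C\sqrt{\ln d}}$, which is $d^{-o(1)}$ in the range of Corollary 2. We do not know whether this loss is necessary.
- Theorem 3 uses the second-moment condition in Assumption 1. We have not proved it for uniformly Lipschitz samples.

## References

[1] D. Dvinskikh, V. Tominin, Y. Tominin, A. Gasnikov. Gradient-free optimization for non-smooth saddle point problems under adversarial noise. arXiv:2202.06114, 2022.

[2] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.

[3] A. Akhavan, E. Chzhen, M. Pontil, A. Tsybakov. A gradient estimator via L1-randomization for online zero-order optimization with two point feedback. arXiv:2205.13910, 2022.

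[4] J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.

[5] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

[6] Y. Li, A. Risteski. Algorithms and matching lower bounds for approximately-convex optimization. *NIPS*, 2016.

[7] D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.

[8] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[9] P. Indyk, E. Price, D. Woodruff. On the power of adaptivity in sparse recovery. *FOCS*, 2011.

[10] R. Qiu, H. Tong. Gradient compressed sensing: a query-efficient gradient estimator for high-dimensional zeroth-order optimization. *ICML*, 2024.

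[11] E. Price, D. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013.

[12] A. Lapidoth, S. Moser. Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels. *IEEE Trans. Inf. Theory*, 2003.

[13] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

[14] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

[15] T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.

## Appendix A. Proof of Lemma 1

Given $(t,\xi)$, expand $F(u)=\psi(z^t+\tau u,\xi)/\tau$ in orthonormal Hermite polynomials, $F=\sum_\beta c_\beta H_\beta$. Since $\nabla F=G$, we have $\mathbb Ec_{e_i}=\bar g_i$ and $\sum_\beta\beta_i\,\mathbb Ec_\beta^2=v_i$.

The vectors $U^\pm$ are standard Gaussian, with correlation $1-2a_i^2\in[0,1]$ in coordinate $i$. Since $P^0=\frac12(F(U^+)-F(U^-))$,
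$$\mathbb E(P^0)^2=\frac12\sum_\beta\mathbb Ec_\beta^2\Big(1-\prod_i(1-2a_i^2)^{\beta_i}\Big)\le\sum_\beta\mathbb Ec_\beta^2\sum_i\beta_ia_i^2=\sum_ia_i^2v_i .$$

Mehler's formula gives $\mathbb E[H_\beta(U^\pm)\mid w]=(\pm a)^\beta H_\beta(w)$. Therefore
$$\mathbb E[P^0\mid w]=\sum_{|\beta|\text{ odd}}(\mathbb Ec_\beta)\,a^\beta H_\beta(w).$$
The terms with $|\beta|=1$ sum to $\sum_ia_i\bar g_iw_i$. For $|\beta|\ge3$ we have $a^{2\beta}\le\alpha^4\sum_i\beta_ia_i^2$. Orthonormality and $(\mathbb Ec_\beta)^2\le\mathbb Ec_\beta^2$ give the bound on $r_a$. ∎

## Appendix B. Proof of Lemma 2

Put $\theta=\eta/300$, $R=2^{16}$ and $b=\max\{256,\lceil\sqrt{\ln d}\rceil\}$. Define
$$\rho=10^{-7}\epsilon R^{-b}\ \text{ in Case A},\qquad\rho=(\epsilon/\ln d)^{20}\ \text{ in Case B}.$$
In both cases $\rho\le10^{-7}\epsilon$ and $\ln(1/\rho)\le C\Lambda$. The noise conditions give $\Delta\le\alpha\tau\rho$. We will use that a standard Gaussian has absolute value in $[1/20,5]$ with probability at least $0.95$.

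### B.1 Isolating the large coordinates

**Claim 1.** *With $C\Lambda/\eta^2$ two-point calls we can select disjoint sets of coordinates, called buckets, each within the $x$-block or the $y$-block. With probability at least $1-\epsilon^6$, every $i$ with $|\bar g_i|\ge\eta$ lies in a selected bucket, and every selected bucket $S$ contains an index $j$ with*
$$|\bar g_j|\ge\theta,\qquad\sum_{i\in S\setminus\{j\}}v_i\le\rho^2.\tag{8}$$

*Proof.* Reserve $H=\lceil2\epsilon^{-6}\rho^{-4}\rceil$ buckets for each block. Send each coordinate independently to a uniformly random bucket of its block. The quantity $\sum_S\sum_{i\ne i'\in S}v_iv_{i'}$ has mean at most $1/H$. With probability at least $1-\epsilon^6/2$ it is at most $\rho^4$. Fix such a partition.

One trial draws $w\sim\mathcal N(0,I_d)$ and makes $n=\lceil10^7/\eta^2\rceil$ probes with this $w$. Probe $k$ uses independent random signs $\sigma_{k,S}$ and the weights $a_i=\alpha\sigma_{k,S}$ for $i\in S$. Put $D_S=(n\alpha)^{-1}\sum_k\sigma_{k,S}P_k$. Given $w$, the summands are independent and identically distributed. Lemma 1, averaged over the signs, gives
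$$\Big\|D_S-\sum_{i\in S}\bar g_iw_i\Big\|_{L^2}\le n^{-1/2}+\alpha^2+\frac\Delta{\alpha\tau}\le\frac\eta{1000}.$$
So this error is at most $\eta/200$ with probability at least $0.96$. The sum $\sum_{i\in S}\bar g_iw_i$ is $\mathcal N(0,\|\bar g_S\|_2^2)$. Hence each of the following holds with probability at least $0.9$:

- if $\|\bar g_S\|_2\ge\eta$, then $|D_S|>\eta/25$;
- if $\|\bar g_S\|_2\le\eta/200$, then $|D_S|<\eta/25$.

Run $C\ln(H/\epsilon)\le C'\Lambda$ trials, and select $S$ if $|D_S|>\eta/25$ in most of them. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon^6/2$ all buckets of the first kind are selected and none of the second kind are.

For a selected bucket, let $V=\sum_{i\in S}v_i>(\eta/200)^2\ge\rho^2$, and let $j$ maximize $v_i$ on $S$. Then
$$V(V-v_j)\le V^2-\sum_{i\in S}v_i^2\le\rho^4,$$
so $V-v_j\le\rho^2$. Finally, $\bar g_j^2\ge(\eta/200)^2-\rho^2\ge\theta^2$. ∎

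**Claim 2.** *Given a bucket satisfying (8), there is a procedure that, with probability at least $1-\epsilon^9$, returns $j$ within $C\Lambda v_j/\theta^2$ calls. It does not need to know $v_j$.*

These claims imply Lemma 2. Run Claim 2 on every selected bucket. Abort if there are more than $\theta^{-2}$ buckets, or if the number of calls exceeds $C\Lambda/\eta^2$. The indices $j$ are distinct, $v_j\ge\theta^2$, and $\sum_jv_j\le1$. So no abort occurs when both claims succeed.

A coordinate with $|\bar g_i|\ge\eta$ has $v_i>\rho^2$, so it is the index $j$ of its bucket. The total failure probability is at most $\epsilon^6+\theta^{-2}\epsilon^9\le\epsilon^5$. It remains to prove Claim 2.

### B.2 Locating a coordinate with two points

**Step 1 (Reading an order of magnitude).** A *batch* with weights $a$ and size $n$ draws a fresh $w$ and averages $n$ probes with these $a$ and $w$. Call the result $\bar P$. Suppose $a$ is supported on $S$ and $a_j\ge\alpha R^{-b}$. Lemma 1 and (8) give
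$$\|\bar P-a_j\bar g_jw_j\|_{L^2}\le(n^{-1/2}+\alpha^2)(a_j\sqrt{v_j}+\alpha\rho)+\alpha\rho+\Delta/\tau\le a_j\big(\sqrt{v_j/n}+\alpha^2\big)+4\alpha\rho .$$
We have $\alpha^2\le10^{-4}\theta$ and $\alpha\rho\le10^{-4}\theta a_j$. If $n\ge n_j:=10^6v_j/\theta^2$, the right side is therefore at most $a_j\theta/400$. By Chebyshev's inequality, with probability at least $0.94$,
$$\tfrac1{40}\,a_j|\bar g_j|\le|\bar P|\le6\,a_j|\bar g_j|.\tag{9}$$

**Step 2 (Encoding the index).** Let $L=\lceil C\Lambda\rceil$ with $C$ large. Fix words $\gamma(i)\in\{1,\dots,b\}^L$, $i\le d$, any two of which agree in at most $L/4$ positions. Such words exist. Two random words violate the condition with probability at most $2^Lb^{-L/4}\le b^{-L/8}$, and this is less than $d^{-2}$ because $\ln b\ge\frac12\ln\ln d$.

For each position $k$, take two batches of size $n$ supported on $S$. The first, $\bar P$, has weights $\alpha$. The second, $\bar P'$, has weights $\alpha R^{-\gamma_k(i)}$. The $k$-th *reading* is the integer nearest to $\log_R|\bar P/\bar P'|$, and is arbitrary if this is undefined. Suppose $n\ge n_j$. By (9) and $240<\sqrt R$, the reading equals $\gamma_k(j)$ with probability at least $0.88$.

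Let the *candidate* be the $i\in S$ whose word agrees with the most readings. With probability $1-e^{-cL}$, at least $2L/3$ readings are correct. Every other word then agrees with at most $L/4+L/3<2L/3$ readings, so the candidate is $j$.

**Step 3 (Choosing the batch size).** To check a candidate $i$, take $L$ new batches of size $n$ with $a=\alpha e_i$. Accept if most of them satisfy $|\bar P|\ge\alpha\theta/40$.

If $i\ne j$, then $\|\bar P\|_{L^2}\le2\alpha\rho\le\alpha\theta/400$ for every $n$, so $i$ is accepted with probability at most $e^{-cL}$. If $i=j$ and $n\ge n_j$, then (9) shows that it is rejected with probability at most $e^{-cL}$.

Run Step 2 and this check for $n=1,2,4,\dots$ until a candidate is accepted. There are at most $C\ln(1/\epsilon)$ rounds up to the first $n\ge n_j$, and together they use at most $12Ln_j$ calls. The probability that $j$ is not returned by then is at most $C\ln(1/\epsilon)e^{-cL}\le\epsilon^9$. This proves Claim 2 in Case A. ∎

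### B.3 Locating a coordinate with three points

**Step 1 (Linearization).** Here $\psi=f$. Let $Z=z^t+\tau u$, let $h>0$, and let $a$ be supported in one block. By Assumption 4, the remainder
$$f(Z+ha,\xi)-f(Z,\xi)-h\langle G,a\rangle$$
has constant sign. Given $t$, its mean is the corresponding Taylor remainder of $f^\tau$. The gradient of $f^\tau$ is $1/\tau$-Lipschitz, because $\nabla^2f^\tau(z)[a,a]=\tau^{-1}\mathbb E[\langle\nabla f(z+\tau u),a\rangle\langle u,a\rangle]$. Thus
$$\mathbb E\Big|\frac{\varphi(Z+ha,\xi)-\varphi(Z,\xi)}h-\langle G,a\rangle\Big|\le\frac{h\|a\|_2^2}\tau+\frac{2\Delta}h.\tag{10}$$
Take $h=\rho\tau\epsilon^{10}/(8d^2)$. In Case B we may assume $\Delta\le h\rho\epsilon^{10}/(16d)$.

**Step 2 (Procedure).** Put $p_0=1$, $b_k=\lfloor2\sqrt{p_k}\rfloor$ and $p_{k+1}=p_kb_k$. Let $K$ be the first index with $p_K\ge d\epsilon^{-10}$. Since $p_1=2$ and $p_{k+1}\ge p_k^{3/2}$, we have $K\le C\Lambda$. For each round $k<K$, give the coordinates independent uniform labels $\ell_k(i)\in\{1,\dots,b_k\}$.

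Start with $S_0=S$. A *measurement* in round $k$ draws fresh $t$, $u$ and random signs $\sigma_i$, and sets
$$a=\sum_{i\in S_k}\sigma_ie_i,\qquad a'=\sum_{i\in S_k}\sigma_i\ell_k(i)e_i .$$
It calls the oracle at $Z$, $Z+ha$ and $Z+ha'$, and forms the difference quotients $D$ and $D'$ as in (10). Repeat measurements until $|D|\ge\theta/4$. Then let $S_{k+1}$ consist of the $i\in S_k$ whose label is the integer nearest to $D'/D$. Return an element of $S_K$.

**Step 3 (Analysis).** Let $S_k^*$ consist of the $i\in S$ whose labels agree with those of $j$ in all rounds before $k$. For each $k$, generate in advance an independent sequence of measurements on $S_k^*$. The procedure uses these as long as $S_k=S_k^*$. Write
$$D=\sigma_jG_j+E,\qquad D'=\sigma_j\ell_k(j)G_j+E'.$$
Each $i\in S\setminus\{j\}$ lies in $S_k^*$ with probability $1/p_k$. Using the random signs, (8), (10) and $b_k^2\le4p_k\le4d\epsilon^{-10}$, we obtain
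$$\mathbb E\big[b_k|E|+|E'|\big]\le\frac{2b_k\rho}{\sqrt{p_k}}+2b_k^2\Big(\frac{hd}\tau+\frac{2\Delta}h\Big)\le6\rho .$$

Let $n=\lceil C\Lambda v_j/\theta^2\rceil$. Recall that $\Lambda=\ln(\epsilon^{-1}\ln d)$ in this case. By Markov's inequality and a union bound, $b_k|E|+|E'|<\theta/8$ for the first $n$ measurements of every round, except with probability $48Kn\rho/\theta\le\epsilon^{10}$. On this event, two implications hold for these measurements:

- If $|D|\ge\theta/4$, then $|D'/D-\ell_k(j)|<1/2$, so $S_{k+1}=S_{k+1}^*$.
- If $|G_j|\ge\theta/2$, then $|D|\ge\theta/4$, so the round ends.

Since $\mathbb E|G_j|\ge\theta$, the Paley–Zygmund inequality gives $\mathbb P(|G_j|\ge\theta/2)\ge\theta^2/(4v_j)$. The waiting times for this event in the $K$ rounds are independent and geometric. By a Chernoff bound, their sum exceeds $n$ with probability at most $\epsilon^{10}$, provided the constant in $n$ is large.

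Finally, $\mathbb P(S_K^*\ne\{j\})\le d/p_K\le\epsilon^{10}$. The procedure therefore returns $j$ within $n$ calls with probability at least $1-3\epsilon^{10}\ge1-\epsilon^9$. This proves Claim 2 in Case B and completes the proof of Lemma 2. ∎
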